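# Granger Causality Graphs of Multivariate Hawkes Processes with Unlabelled Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Dahlhaus and Dueck (2017) showed that the link functions of a multivariate Hawkes process encode its Granger causality graph, and they estimated this graph for ten neurons recorded by one electrode. Such an analysis presupposes that every event has been assigned to its component. We show that the assignment is not needed for identification. The law of the unlabelled superposition determines the number of components, the baseline intensities and all link functions, up to renumbering and up to the merging of components that act identically on the future. This holds for arbitrary nonnegative integrable link functions in the stable regime. A minimum distance estimator recovers the identified graph consistently from one unlabelled record, and it attains the rate $T^{-1/2}$ in smooth parametric models. The proof uses Ax's theorem on exponentials of power series.

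## 1. Introduction

Hawkes (1971) proposed a model for several streams of events in which each event raises the rates of later events by amounts given by link functions. The model is now common in seismology, criminology, finance and neuroscience. Eichler, Dahlhaus and Dueck (2017) developed its graphical theory and estimated the link functions by least squares. Their application concerns ten neurons in the spinal dorsal horn of a rat, all recorded by a single electrode. One electrode, however, delivers one sequence of spikes. Separate spike trains exist only after the spikes have been sorted.

In this paper we ask how much of the causal structure remains if the labels are discarded altogether. There is reason to expect very little. Granger causality compares predictions of one component with and without the past of another, and without labels neither prediction can be formed. Moreover, for Markov chains whose states are only observed in aggregate, different transition graphs often give the same observable law (Kienker, 1989).

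The study of pooled event sequences goes back at least to Cox and Smith (1954), who treated independent renewal sources. Ventura (2008) and Trautmann et al. (2019) showed that decoding and the estimation of population dynamics can dispense with spike sorting. For Hawkes processes, Stomakhin et al. (2011) and Cho et al. (2014) gave algorithms for imputing missing labels. Work on hidden components and common input (Mogensen, 2020; Jin and Huang, 2025; Jung and Lee, 2026) assumes that the observed events carry their labels. The closest identification results known to us are those of Bonnet et al. (2024), who use the spectrum to separate a parametric Hawkes process from superposed Poisson noise. We know of no result that identifies a network of interacting components from unlabelled events, even for exponential link functions.

We show that the pooled process determines the whole network, apart from one unavoidable ambiguity that we describe exactly. No smoothness, parametric form or genericity is assumed, and the number of components need not be known. The ambiguity is an analogue of lumpability for Markov chains (Kemeny and Snell, 1960). A similar equivalence appears in Hladký et al. (2024) for branching processes whose types are hidden but whose family trees are observed. In our setting the family trees are hidden as well. The main tool is a theorem of Ax (1971), which we apply by a dimension count of the kind used by Zilber (2002).

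Section 2 introduces the pooled process. Section 3 contains the identification theorem. In Section 4 we construct estimators and apply the results to two examples. Section 5 discusses the limits of the results, and the longer proofs are in the appendix.

## 2. Pooled Hawkes processes

Let $V=\{1,\dots,d\}$ and let $N=(N_1,\dots,N_d)'$ be the stationary Hawkes process with conditional intensities
$$
\lambda_i(t)=\nu_i+\sum_{j=1}^d\int_{-\infty}^{t}\phi_{ij}(t-s)\,dN_j(s).
$$
We call $\theta=(\nu,\phi)$ a *network* of dimension $d$ if it satisfies the following assumption.

**Assumption 2.1.** All $\nu_i$ are positive. The link functions $\phi_{ij}:\mathbb R\to[0,\infty)$ are Borel measurable, integrable and zero on $(-\infty,0]$. The matrix $M=\int\phi(u)\,du$ has spectral radius less than one.

Equality of link functions is understood almost everywhere. The mean intensities are $p=(I-M)^{-1}\nu$, and we put $m_j=\sum_iM_{ij}$. The Granger causality graph contains the edge $j\to i$ if and only if $\phi_{ij}\ne0$. Loops count as edges.

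**Definition 2.2.** The *pooled process* of $\theta$ is $X=N_1+\dots+N_d$.

We use the cluster representation of Hawkes and Oakes (1974). Immigrants with label $j$ arrive as a Poisson process of rate $\nu_j$. Every event with label $j$ at time $s$ independently produces children with label $i$ as a Poisson process with intensity $\phi_{ij}(\cdot-s)$. An immigrant and its descendants form a cluster. Its size is the total progeny of a subcritical Poisson branching process and has an exponential tail.

Shift a cluster so that its immigrant is at the origin. It then has times $\mathbf t$ in
$$
\Delta_n=\{(t_0,\dots,t_n):0=t_0<t_1<\dots<t_n\}
$$
and labels $\mathbf i=(i_0,\dots,i_n)$, for some $n\ge0$. We give $\Delta_n$ Lebesgue measure, with unit mass on the single point of $\Delta_0$. Multiplying the Poisson densities and summing over the possible parents of each event shows that, given $i_0$, the cluster has probability density
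$$
w_\phi(\mathbf t,\mathbf i)=\prod_{k=0}^ne^{-m_{i_k}}\prod_{k=1}^n\sum_{l<k}\phi_{i_ki_l}(t_k-t_l).\tag{2.1}
$$
Let $Q_\theta$ be the measure with density $\nu_{i_0}w_\phi(\mathbf t,\mathbf i)$, and let $\bar Q_\theta$ be its image when the labels are dropped.

Let $\mathcal D$ be the class of finite unions of bounded intervals $(a,b]$ with dyadic endpoints. Since the clusters form a Poisson process, the void probabilities of $X$ are
$$
\pi_\theta(A)=\mathbb P\big(X(A)=0\big)=\exp\Big(-\int|A-\mathbf t|\,\bar Q_\theta(d\mathbf t)\Big),\qquad A\in\mathcal D,\tag{2.2}
$$
where $|A-\mathbf t|$ is the Lebesgue measure of $\bigcup_l(A-t_l)$.

## 3. Identification of the Granger causality graph

Pooling must lose some information. For example, we can split a component in two by tossing a coin at each of its events. This gives a Hawkes process of higher dimension with the same pooled process. The following definition describes the general form of this construction. For $B\subseteq V$ we write $\phi_{Bj}=\sum_{i\in B}\phi_{ij}$.

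**Definition 3.1.** A partition $\mathcal P$ of $V$ is *lumpable* if $\phi_{Bj}=\phi_{Bk}$ for every block $B$ whenever $j$ and $k$ lie in a common block. The *quotient network* has one component for each block, with $\nu_B=\sum_{i\in B}\nu_i$ and $\phi_{BC}=\phi_{Bj}$ for any $j\in C$.

Replacing each label by its block turns the cluster representation of $\theta$ into that of the quotient. Hence the quotient is again subcritical and has the same pooled process.

There is a coarsest lumpable partition $\mathcal P_*$, which is found by the usual colour refinement algorithm. Start with $\{V\}$. In each round, separate two members $j,k$ of a block if $\phi_{Bj}\ne\phi_{Bk}$ for some current block $B$. After at most $d-1$ rounds the partition is lumpable. By induction, every lumpable partition refines each of the partitions produced.

**Definition 3.2.** The *reduced form* of a network is its quotient by $\mathcal P_*$. The network is *reduced* if all blocks of $\mathcal P_*$ are singletons.

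The reduced form is itself reduced, because a lumpable partition of the quotient induces a lumpable partition of $V$. A network is reduced as soon as the total outputs $\phi_{V1},\dots,\phi_{Vd}$ are distinct functions, and in particular if the numbers $m_j$ are distinct.

Our main result states that lumping is the only ambiguity.

**Theorem 3.3.** *For two networks $\theta$ and $\theta'$ of arbitrary dimensions, the following are equivalent:*

1. *their pooled processes have the same law;*
2. *$\pi_\theta(A)=\pi_{\theta'}(A)$ for all $A\in\mathcal D$;*
3. *their reduced forms agree up to a renumbering of the components.*

Since the link functions are nonnegative, the quotient has an edge $C\to B$ exactly when some edge of the original graph leads from $C$ to $B$. This gives the following consequence.

**Corollary 3.4.** *The law of the pooled process determines, up to isomorphism, the graph obtained from the Granger causality graph by merging each block of $\mathcal P_*$ into one vertex. If $\theta$ is reduced, then every network of dimension at most $d$ with the same pooled law is a renumbering of $\theta$.*

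The measure $\bar Q_\theta$ is a finite mixture of $d$ cluster laws, so its identification is a question of linear independence (Yakowitz and Spragins, 1968). The descendants of an immigrant have a compound Poisson law, but this alone is not enough. By partial fractions, the convolution of two different geometric laws is a linear combination of the two, and all three laws are compound Poisson.

We prove instead that every linear relation between unlabelled cluster laws survives when labels are put back. We say that a function of finitely many times and their labels *cancels on* a partition $\mathcal P$ if the following holds: for every number of events and every choice of one block for each event, its sum over the labels in these blocks is zero for almost all times. Cancellation on $\mathcal P$ implies cancellation on every coarser partition.

For use in Section 4 we also allow first-order perturbations of $\phi$. Formula (2.1) makes sense for signed link functions, with $m_j=\sum_i\int\phi_{ij}$.

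**Proposition 3.5.** *Let $\phi$ satisfy Assumption 2.1. Let $c,\dot c\in\mathbb R^d$, and let $\dot\phi$ be a matrix of real integrable Borel functions that vanish on $(-\infty,0]$. Put*
$$
g(\mathbf t,\mathbf i)=\frac{\partial}{\partial\eta}\Big|_{\eta=0}(c+\eta\dot c)_{i_0}\,w_{\phi+\eta\dot\phi}(\mathbf t,\mathbf i).\tag{3.1}
$$
*If $g$ cancels on $\{V\}$, then $g$ cancels on $\mathcal P_*$.*

The idea of the proof is to cut a cluster at a time $\tau$. Given the labelled past, the generating function of the future is an exponential. Its exponent is linear in the expected numbers of children that the past events have yet to produce. Ax's theorem implies that such exponentials can cancel only when their exponents differ by elements of a fixed countable set. Between events, the exponents are absolutely continuous in $\tau$, with derivatives given by the link functions. Their differences can therefore stay in a countable set only if these derivatives agree.

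## 4. Nonparametric estimation

The least squares estimator of Eichler et al. (2017) uses moments of orders one and two. Without labels, no fixed order suffices for all dimensions.

**Proposition 4.1.** *For every $d\ge2$ there are two reduced networks of dimension $d$ with non-isomorphic Granger causality graphs whose pooled processes have the same moment measures up to order $2d-2$.*

*Proof.* Let $a_j$ and $\kappa_j$ be the weights and nodes of either the $d$-point Gauss rule on $[0,1]$ or the $d$-point Radau rule with a node at $0$. Both rules have positive weights and distinct nodes, and both satisfy $\sum_ja_j\kappa_j^n=1/(n+1)$ for $n\le2d-2$. Let $\gamma$ be a probability density on $(0,\infty)$, and put $\nu_i=a_i$ and $\phi_{ij}=a_i\kappa_j\gamma$. The spectral radius is $1/2$, and the network is reduced because $m_j=\kappa_j$. The first rule gives the complete graph. The second gives a graph in which one vertex has no outgoing edge.

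Let $f=1+\varepsilon f_1$, with $f_1$ bounded and compactly supported and $\varepsilon$ small. Let $h(s)$ be the expected product of $f$ over a cluster that starts at $s$ with a label drawn from $(a_j)$. Then $\log\mathbb E\prod_{t\in X}f(t)=\int(h(s)-1)\,ds$ and
$$
h(s)=f(s)\sum_ja_j\exp\Big(\kappa_j\int\gamma(u)\big(h(s+u)-1\big)\,du\Big).
$$
If $h_n$ is the coefficient of $\varepsilon^n$, then $h_n(s)-\frac12\int\gamma(u)h_n(s+u)\,du$ is determined by $f_1,h_1,\dots,h_{n-1}$ and the first $n$ moments of the rule. This determines the bounded function $h_n$. Hence the factorial cumulant measures of the two pooled processes agree up to order $2d-2$. ∎

We therefore fit void probabilities by the minimum distance method (Wolfowitz, 1957). Suppose that $X$ is observed on $[0,T]$. Let $A_1,A_2,\dots$ enumerate the sets of $\mathcal D$ contained in $(0,\infty)$, and choose $\ell_k\ge1$ with $A_k\subseteq(0,\ell_k]$. By stationarity, the values $\pi_\theta(A_k)$ determine $\pi_\theta$ on $\mathcal D$. Define
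$$
\hat\pi_T(A)=\frac1T\int_0^T\mathbf 1\big\{X\big((A+s)\cap[0,T]\big)=0\big\}\,ds,
\qquad
\|\pi\|=\sum_{k\ge1}\frac{|\pi(A_k)|}{2^k\ell_k}.
$$
The distance between two networks of equal dimension is $\sum_i|\nu_i-\nu_i'|+\sum_{i,j}\int|\phi_{ij}-\phi_{ij}'|$.

For $K=1,2,\dots$, let $\Theta_K$ be the set of networks of any dimension that satisfy $\min_i\nu_i\ge1/K$, $\sum_ip_i\le K$ and
$$
\sum_i\int_{\mathbb R}|\phi_{ij}(u+\delta)-\phi_{ij}(u)|\,du+\sum_i\int_{1/\delta}^\infty\phi_{ij}(u)\,du\le K\delta^{1/K}
$$
for all $j$ and all $0<\delta\le1$. These sets increase with $K$. Their union contains every network whose link functions have bounded variation and a finite moment of some positive order.

Among the pairs $(K,\theta')$ with $\theta'\in\Theta_K$ and $\|\hat\pi_T-\pi_{\theta'}\|\le T^{-1/3}$, minimize first $K$, then the dimension, and then the number of edges. Let $\hat\theta_T$ be the network of any minimizing pair, or an arbitrary network if there is no such pair.

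**Theorem 4.2.** *Let $\theta\in\bigcup_K\Theta_K$ have reduced form $\theta_*$, and let $\varepsilon>0$. With probability tending to one as $T\to\infty$, the estimate $\hat\theta_T$ has the dimension of $\theta_*$ and, after renumbering, has the same Granger causality graph as $\theta_*$ and lies within distance $\varepsilon$ of it.*

Identification alone does not exclude slow rates, as finite mixture models show. In regular parametric models, however, the pooled process gives the same rate as maximum likelihood with complete data (Ogata, 1978).

**Theorem 4.3.** *Let $\xi\mapsto\theta(\xi)$ be a continuous family of networks of dimension $d$, indexed by a compact subset $\Xi$ of a Euclidean space. Suppose that the true value $\xi_0$ satisfies the following conditions:*

1. *$\theta(\xi_0)$ is reduced;*
2. *no $\theta(\xi)$ with $\xi\ne\xi_0$ equals $\theta(\xi_0)$ up to renumbering;*
3. *the family is differentiable at $\xi_0$ as a map into $\mathbb R^d\times L^1(0,\infty)^{d\times d}$, with injective derivative.*

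*Then every minimizer $\hat\xi_T$ of $\|\hat\pi_T-\pi_{\theta(\xi)}\|$ satisfies $\hat\xi_T-\xi_0=O_P(T^{-1/2})$.*

The second condition only fixes the numbering. The third holds, for instance, for $\phi_{ij}(u)=\alpha_{ij}e^{-\beta_{ij}u}$ with $\alpha_{ij},\beta_{ij}>0$. It also holds for step functions on a fixed finite grid, where some of the heights may be zero.

### 4.1. Application

The graph estimated by Eichler et al. (2017) for the ten dorsal horn neurons has the edges
$$
1\to2,\quad 1\to4,\quad 2\to3,\quad 2\to6,\quad 3\to4,\quad 3\to5,\quad 6\to7,\quad 7\to8,\quad 8\to10,
$$
and the nine estimated link functions are very similar. Consider the unfavourable idealization in which all nine equal one function $\gamma$ and there are no loops.

The first round of refinement gives $\{1,2,3\}$, $\{6,7,8\}$ and $\{4,5,9,10\}$. The second round isolates $1$, $2$, $3$ and $8$, and the third separates $6$ from $7$. The unsorted spikes thus determine the six neurons that excite others, all edges between them, and their total links to the remaining four. If those four have loops that differ from each other and from $\gamma$ and $2\gamma$, the whole network is determined. The real data also show refractory periods, which Assumption 2.1 excludes.

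As a second example, take a univariate Hawkes process with link function $\alpha e^{-\beta u}$, $0<\alpha<\beta$, superposed with independent Poisson noise of positive rate. Its four parameters are not determined by the spectrum (Bonnet et al., 2024). It is the pooled process of a bivariate network with $m_1>0=m_2$, which is reduced. By Theorem 4.3, all four parameters can be estimated at the rate $T^{-1/2}$. By Theorem 3.3, identification persists for an arbitrary nonzero link function.

## 5. Concluding remarks

We have shown that the event times of a linear Hawkes process determine its reduced form. For a reduced network, labels are needed neither to identify the Granger causality graph nor to attain the parametric rate. These statements concern the law of the process and do not say that the labels of individual events can be recovered.

The estimators establish what is statistically possible, and we do not claim that they are easy to compute. The proof gives no bound on the constant in Theorem 4.3, and Proposition 4.1 suggests that it can be large when $d$ is large. We have not obtained nonparametric rates. Finally, the argument uses that a finite cluster has only finitely many labellings. It does not cover unrecorded components, which lead to continuous mixtures, or nonlinear models with inhibition.

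## Appendix A. Proofs

For a signed measure $\mu$ on clusters, with or without labels, let $\|\mu\|_*$ be the integral of the cluster size $n+1$ with respect to $|\mu|$.

**Lemma A.1.** *Let $\mu$ be a signed measure on unlabelled clusters with $\|\mu\|_*<\infty$. If $\int|A-\mathbf t|\,\mu(d\mathbf t)=0$ for all $A\in\mathcal D$, then $\mu=0$.*

*Proof.* Let $\mu^\pm$ be the Jordan parts of $\mu$. Let $\tilde\mu^\pm$ be the images of $ds\otimes\mu^\pm$ under the map $(s,\mathbf t)\mapsto S=\{s+t_0,\dots,s+t_n\}$. By assumption they give the same finite mass to $\{S\cap A\neq\emptyset\}$ for each $A\in\mathcal D$.

Put $J=(0,1]$. Subtracting the masses for $A$ from those for $A\cup J$ shows that $\tilde\mu^\pm$ agree on $\{S\cap J\ne\emptyset,\ S\cap A=\emptyset\}$. The events $\{S\cap A=\emptyset\}$ are closed under intersection, include the whole space, and generate the usual $\sigma$-algebra on finite subsets of $\mathbb R$. Hence the restrictions of $\tilde\mu^\pm$ to $\{S\cap J\neq\emptyset\}$ coincide. Restricting further to $\min S\in J$ and translating the minimum to zero gives $\mu^+=\mu^-$. ∎

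We use the following consequence of Theorem 3 of Ax (1971). Let $z$ be a finite set of indeterminates, and let $y_1,\dots,y_n\in\mathbb C[[z]]$ have no constant term and be linearly independent over $\mathbb Q$. Then
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n.\tag{A.1}
$$
All fields are taken inside the fraction field of $\mathbb C[[z]]$.

**Lemma A.2.** *Let $\mathbb F\supseteq\mathbb C$ be a field of finite transcendence degree over $\mathbb C$, and let $E$ be the space of power series in $\mathbb F$ without constant term. There is a countable additive subgroup $\Gamma\subseteq E$ with the following property. If a finite sum $\sum_lR_le^{y_l}$ with $R_l\in\mathbb F$ and $y_l\in E$ is zero, then so is the sum over those $l$ for which $y_l$ lies in any given coset of $\Gamma$.*

*Proof.* For a finite-dimensional $\mathbb Q$-subspace $U\subseteq E$, let $\mathbb F_U$ be generated over $\mathbb F$ by the $e^y$ with $y\in U$. Put
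$$
\delta(U)=\dim_{\mathbb Q}U-\operatorname{trdeg}_{\mathbb F}\mathbb F_U.
$$
Since $U\subseteq\mathbb F$, (A.1) gives $\operatorname{trdeg}_{\mathbb C}\mathbb F_U\ge\dim_{\mathbb Q}U$. Thus the integers $\delta(U)$ are bounded above by $\operatorname{trdeg}_{\mathbb C}\mathbb F$. Let $\Gamma$ be a subspace that maximizes $\delta$. It is countable.

Let $U$ be spanned by $\Gamma$ and the $y_l$. Choose $b_1,\dots,b_r\in U$ whose classes form a basis of $U/\Gamma$, scaled so that each $y_l$ lies in $\Gamma+\sum_k\mathbb Zb_k$. By maximality,
$$
\operatorname{trdeg}_{\mathbb F_\Gamma}\mathbb F_U=r+\delta(\Gamma)-\delta(U)\ge r.
$$
The field $\mathbb F_U$ is algebraic over $\mathbb F_\Gamma(e^{b_1},\dots,e^{b_r})$, so the $e^{b_k}$ are algebraically independent over $\mathbb F_\Gamma$. The given sum is a Laurent polynomial in these elements with coefficients in $\mathbb F_\Gamma$, and its monomials correspond to the cosets. Each coefficient must vanish. ∎

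For the next lemma, fix $\phi$ and $\dot\phi$ as in Proposition 3.5 and a partition $\mathcal P$. Write $[j]$ for the block of $j$, and take indeterminates $z=(z_B)_{B\in\mathcal P}$. Consider a cluster whose immigrant has label $j$, and let $v_j(z)$ be the joint probability generating function of its numbers of events in the blocks. The $v_j$ form the unique power series solution of
$$
v_j=z_{[j]}\exp\Big(-m_j+\sum_iM_{ij}v_i\Big).\tag{A.2}
$$
Let $\mathbb F=\mathbb C(z,v_1,\dots,v_d)$, and let $\Gamma$ be given by Lemma A.2.

For an integrable function $\psi:\mathbb R\to\mathbb R^d$, times $s_1<\dots<s_r$ and labels $j_1,\dots,j_r$, put
$$
W_{\psi,\phi}(\mathbf s,\mathbf j)=\prod_{k=1}^re^{-m_{j_k}}\Big(\psi_{j_k}(s_k)+\sum_{l<k}\phi_{j_kj_l}(s_k-s_l)\Big),
$$
with value $1$ for $r=0$. Real numbers $a,\dot a$ and integrable functions $\psi,\dot\psi$ specify a *continuation* $F$ and its *exponent* $y$ by
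$$
F=\frac{\partial}{\partial\eta}\Big|_{\eta=0}(a+\eta\dot a)\,W_{\psi+\eta\dot\psi,\,\phi+\eta\dot\phi},
\qquad
y=\sum_iv_i\int\psi_i(s)\,ds .
$$

**Lemma A.3.** *If a finite sum of continuations cancels on $\mathcal P$, then so does the sum of those among them whose exponents lie in any given coset of $\Gamma$.*

*Proof.* Let $f_j(s)$ be linear forms in finitely many indeterminates, with coefficients that are bounded measurable functions of $s$. Define the formal series
$$
\langle F,f\rangle=\sum_{r\ge0}\sum_{\mathbf j}\int_{s_1<\dots<s_r}F(\mathbf s,\mathbf j)\prod_{k=1}^rf_{j_k}(s_k)\,d\mathbf s.
$$
Expanding the product in $W_{\psi,\phi}$ gives a sum over rooted forests on the $r$ events. Each root contributes a factor $\psi$, each edge a factor $\phi$, and each vertex a factor $e^{-m}$. Every term is integrable. Since $\phi$ vanishes on $(-\infty,0]$, we may sum over all rooted forests and replace the ordered integral by $1/r!$ times the integral over $\mathbb R^r$. The exponential formula, applied to the trees of a forest and to the subtrees of a root, gives
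$$
\langle W_{\psi,\phi},f\rangle=\exp\Big(\sum_i\int\psi_ih_i\Big),
\qquad
h_j(s)=f_j(s)\exp\Big(-m_j+\sum_i\int\phi_{ij}(u)h_i(s+u)\,du\Big).\tag{A.3}
$$
This is the functional equation of Hawkes and Oakes (1974). As a formal identity it does not require positivity. We apply it to $\psi+\eta\dot\psi$ and $\phi+\eta\dot\phi$, and expand in $\eta$ as well.

Fix blocks $B_1,\dots,B_r$ and $\omega\in\mathbb R^r$. With further indeterminates $\varepsilon_1,\dots,\varepsilon_r$, choose
$$
f_j(s)=z_{[j]}+\sum_{k=1}^r\varepsilon_k\mathbf 1\{j\in B_k\}e^{\mathrm i\omega_ks}.
$$
By induction on the degree, the solution of (A.3) has the form
$$
h_j(s)=\sum_{\alpha\in\mathbb N_0^r}\sum_{b\ge0}H_j^{\alpha b}(z)\,\varepsilon^\alpha\eta^be^{\mathrm i(\alpha\cdot\omega)s},
\qquad H_j^{00}=v_j.
$$

We claim that all $H_j^{\alpha b}$ lie in $\mathbb F$. At $\varepsilon=0$ and $\eta=0$, the exponential in the second equation of (A.3) equals $v_j/z_{[j]}\in\mathbb F$. Write $\Phi(x)=\int\phi(u)e^{\mathrm ixu}\,du$. For $(\alpha,b)\ne(0,0)$, comparison of coefficients shows that
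$$
H_j^{\alpha b}-v_j\sum_i\Phi_{ij}(\alpha\cdot\omega)H_i^{\alpha b}
$$
is a polynomial over $\mathbb F$ in the $H_i^{\alpha'b'}$ with $|\alpha'|+b'<|\alpha|+b$. The matrix of this linear system has entries in $\mathbb F$, and its determinant is a power series with constant term $1$. The claim follows by induction.

By the first equation of (A.3), a continuation $F_l$ with exponent $y_l$ therefore satisfies
$$
\langle F_l,f\rangle=e^{y_l}\sum_\alpha R_{l\alpha}\,\varepsilon^\alpha,\qquad R_{l\alpha}\in\mathbb F.
$$
Suppose that $\sum_lF_l$ cancels on $\mathcal P$. Since $f_j$ depends on $j$ only through $[j]$, we have $\sum_l\langle F_l,f\rangle=0$. Let $F$ be the partial sum that belongs to one coset. Lemma A.2, applied to the coefficient of each $\varepsilon^\alpha$, gives $\langle F,f\rangle=0$.

Now set $z=0$ and take the coefficient of $\varepsilon_1\cdots\varepsilon_r$. With $F$ extended symmetrically in the pairs $(s_k,j_k)$, we obtain
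$$
\int_{\mathbb R^r}e^{\mathrm i\omega\cdot\mathbf s}\sum_{\mathbf j\in B_1\times\dots\times B_r}F(\mathbf s,\mathbf j)\,d\mathbf s=0.
$$
The group $\Gamma$ does not depend on $r$, on $\omega$ or on the chosen blocks. Uniqueness of Fourier transforms thus shows that $F$ cancels on $\mathcal P$. ∎

*Proof of Proposition 3.5.* Among the partitions on which $g$ cancels, let $\mathcal P$ have the largest number of blocks. It suffices to show that $\mathcal P$ is lumpable, since it then refines $\mathcal P_*$. Take $v_j$ and $\Gamma$ as above for this partition. For $\tau>0$ put
$$
\chi_j(u)=\sum_i\phi_{ij}(u)\,v_i,
\qquad
Y_\tau(\mathbf t,\mathbf i)=\sum_{l:\,t_l\le\tau}\int_{\tau-t_l}^\infty\chi_{i_l}(u)\,du.
$$
These functions take values in the finite-dimensional real span of $v_1,\dots,v_d$.

*Step 1: finitely many cuts.* Fix $0<\tau_1<\dots<\tau_q$. Call two labellings $\mathbf i,\mathbf i'$ of $\mathbf t$ *$q$-equivalent* if $[i_l]=[i_l']$ for all $l$ and
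$$
Y_\tau(\mathbf t,\mathbf i)-Y_\tau(\mathbf t,\mathbf i')\in\Gamma\qquad\text{for }\tau=\tau_1,\dots,\tau_q.
$$
We claim that, for every $n$ and almost every $\mathbf t\in\Delta_n$, the sum of $g(\mathbf t,\cdot)$ over each class is zero. For $q=0$ this is cancellation on $\mathcal P$.

Assume the claim for $q-1$, and put $\tau=\tau_q$. Split a cluster into its past $(\mathbf t^-,\mathbf i^-)$, consisting of the events with times $t_0,\dots,t_k\le\tau$, and its future $(\mathbf s,\mathbf j)$. By (2.1),
$$
w_\phi(\mathbf t,\mathbf i)=w_\phi(\mathbf t^-,\mathbf i^-)\,W_{\psi,\phi}(\mathbf s,\mathbf j),
\qquad
\psi_i(s)=\mathbf 1\{s>\tau\}\sum_{l\le k}\phi_{ii_l}(s-t_l).
$$
The function $W_{\psi,\phi}$ vanishes if $s_1\le\tau$. The same factorization holds for $\phi+\eta\dot\phi$. Hence, for a fixed labelled past, $g$ is a continuation as a function of the future, and its exponent is $Y_\tau(\mathbf t^-,\mathbf i^-)$.

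The values $Y_{\tau_1},\dots,Y_{\tau_{q-1}}$ depend only on the past. A $(q-1)$-equivalence class is therefore the product of a class of past labellings and one block for each future event. By the induction hypothesis and Fubini's theorem, for almost every $\mathbf t^-$ the sum of the continuations over each class of past labellings cancels on $\mathcal P$. By Lemma A.3, this remains true when the class is subdivided according to $Y_\tau$ modulo $\Gamma$. A second application of Fubini's theorem proves the claim for $q$.

Because $\Gamma$ is countable, the exceptional sets here are jointly Borel in $\mathbf t$ and the cuts. The equivalence relation does not depend on the order of the cuts. Thus, for almost every $\mathbf t$, the claim holds for every $q$ and almost every $(\tau_1,\dots,\tau_q)\in(0,\infty)^q$.

*Step 2: separation of labellings.* Call two labellings $\mathbf i,\mathbf i'\in V^{n+1}$ *distinguishable* if $\chi_{i_l}\neq\chi_{i_l'}$ in $L^1$ for some $l$. For such a pair, consider
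$$
D(\tau)=\sum_{l=0}^n(\chi_{i_l}-\chi_{i_l'})(\tau-t_l),
$$
which vanishes for $\tau\le0$. Its Fourier transform is $\sum_le^{\mathrm i\omega t_l}d_l(\omega)$, where $d_l$ is the transform of $\chi_{i_l}-\chi_{i_l'}$. Choose $\omega\ne0$ with $d_l(\omega)\ne0$ for some $l$. As a function of $(t_1,\dots,t_n)$, this sum is a nonzero trigonometric polynomial, so it vanishes only on a null set. Hence, for almost every $\mathbf t$, the function $D$ is nonzero on a set of positive measure.

The function $\tau\mapsto Y_\tau(\mathbf t,\mathbf i)-Y_\tau(\mathbf t,\mathbf i')$ is absolutely continuous between consecutive event times and after $t_n$, with derivative $-D$. The derivative vanishes almost everywhere on each level set, and therefore almost everywhere on the preimage of the countable set $\Gamma$. It follows that the difference lies outside $\Gamma$ for a set of $\tau>0$ of positive measure.

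Fix $\mathbf t$ outside the null sets found so far. There are finitely many distinguishable pairs. Choose one cut for each pair from its set of positive measure, such that the resulting tuple of cuts is not exceptional in Step 1. Then no equivalence class contains a distinguishable pair.

Let $\mathcal P'$ be obtained by subdividing each block of $\mathcal P$ according to the function $\chi_j$. Every product of $n+1$ blocks of $\mathcal P'$ is a union of equivalence classes, so $g(\mathbf t,\cdot)$ sums to zero over it. Thus $g$ cancels on $\mathcal P'$, and maximality gives $\mathcal P'=\mathcal P$.

*Step 3: lumpability.* For $j$ and $k$ in a common block, we now have
$$
\sum_i\big(\phi_{ij}(u)-\phi_{ik}(u)\big)v_i(z)=0\qquad\text{for almost all }u.\tag{A.4}
$$
The coefficients of each $v_i$ are nonnegative and sum to one. Summing the coefficients in (A.4) gives $\phi_{Vj}=\phi_{Vk}$, and hence $m_j=m_k$. So $m_i$ takes a constant value $m_B$ on each block $B$. By (A.2), the linear part of $v_i$ is $e^{-m_i}z_{[i]}$. The coefficient of $z_B$ in (A.4) is therefore $e^{-m_B}(\phi_{Bj}(u)-\phi_{Bk}(u))$. It vanishes almost everywhere, so $\mathcal P$ is lumpable. ∎

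*Proof of Theorem 3.3.* Statement 3 implies statement 1 because quotients preserve the pooled law, and statement 1 clearly implies statement 2.

Assume statement 2. We may suppose that both networks are reduced and have disjoint label sets $V$ and $V'$. By (2.2) and Lemma A.1, $\bar Q_\theta=\bar Q_{\theta'}$. On $V\cup V'$, take the block diagonal link matrix formed from $\phi$ and $\phi'$, and put $c=0$, $\dot c=(\nu,-\nu')$ and $\dot\phi=0$. Then $g=\dot c_{i_0}w$ cancels on the trivial partition. By Proposition 3.5, it cancels on the coarsest lumpable partition $\mathcal P_*$ of $V\cup V'$.

Integrating $g$ over all clusters whose immigrant has its label in a block $B$ gives
$$
\sum_{j\in B\cap V}\nu_j=\sum_{j\in B\cap V'}\nu_j'.
$$
As all baseline intensities are positive, each block meets both $V$ and $V'$. The partitions that $\mathcal P_*$ induces on $V$ and $V'$ are lumpable for $\phi$ and $\phi'$, so they consist of singletons. Hence the blocks have the form $\{j,\sigma(j)\}$ for a bijection $\sigma:V\to V'$, and $\nu_j=\nu'_{\sigma(j)}$. Lumpability of $\mathcal P_*$ now says that $\phi_{ij}=\phi'_{\sigma(i)\sigma(j)}$. ∎

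The results of Section 4 need two further lemmas.

**Lemma A.4.** *Near every network, the map $\theta\mapsto Q_\theta$ extends to a holomorphic map from an open subset of the complex space $\mathbb C^d\times L^1(0,\infty)^{d\times d}$ into the measures with norm $\|\cdot\|_*$. Its derivative in a real direction $(\dot\nu,\dot\phi)$ has density (3.1) with $c=\nu$ and $\dot c=\dot\nu$.*

*Proof.* For fixed $n$, the density is a finite sum of continuous $L^1(\Delta_n)$-valued polynomials in $\theta$, multiplied by exponentials of continuous linear functionals. It is therefore entire.

Suppose that $\int|\phi'_{ij}-\phi_{ij}|\le\delta$ for all $i,j$. Choose link functions $\bar\phi_{ij}\ge|\phi'_{ij}|$ with integrals $M_{ij}+\delta$. On clusters of size $n+1$ we then have
$$
|w_{\phi'}|\le e^{2d\delta(n+1)}w_{\bar\phi}.
$$
Fix $\delta_0>0$ such that the matrix $(M_{ij}+\delta_0)$ has spectral radius less than one. For $\delta\le\delta_0$, the cluster size under $\bar\phi$ is stochastically smaller than under this matrix. The probability of size $n+1$ is thus at most $Ce^{-\beta(n+1)}$, with $C$ and $\beta>0$ independent of $\delta$. If $2d\delta<\beta$, the sum over $n$ converges in $\|\cdot\|_*$, uniformly in a neighbourhood of $\theta$. It is therefore holomorphic and can be differentiated term by term. ∎

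By (2.2), each $\pi_\theta(A)$ is differentiable in $\theta$. By dominated convergence, $\theta\mapsto\pi_\theta$ is continuous on networks in the norm $\|\cdot\|$.

**Lemma A.5.** *For every network, $\mathbb E\|\hat\pi_T-\pi_\theta\|=O(T^{-1/2})$.*

*Proof.* Let $A=A_k$. Removing the intersection with $[0,T]$ changes $\hat\pi_T(A)$ by at most $\ell_k/T$ and makes it unbiased. Put
$$
\kappa(s)=\int\big|(A-\mathbf t)\cap(A+s-\mathbf t)\big|\,\bar Q_\theta(d\mathbf t).
$$
The formula in (2.2) holds for every bounded Borel set. It shows that the covariance of the indicators of $X(A)=0$ and $X(A+s)=0$ is
$$
\mathbb P\big(X(A\cup(A+s))=0\big)\big(1-e^{-\kappa(s)}\big)\in[0,\kappa(s)].
$$
Moreover,
$$
\int\kappa(s)\,ds=\int|A-\mathbf t|^2\,\bar Q_\theta(d\mathbf t)\le\ell_k^2\sigma^2,
\qquad
\sigma^2=\sum_n(n+1)^2\bar Q_\theta(\Delta_n)<\infty.
$$
Hence $\mathbb E|\hat\pi_T(A_k)-\pi_\theta(A_k)|\le\ell_k(T^{-1}+\sigma T^{-1/2})$. Summing with the weights $2^{-k}/\ell_k$ completes the proof. ∎

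*Proof of Theorem 4.2.* On $\Theta_K$ we have $d\le K^2$ and $Mp=p-\nu\le(1-K^{-2})p$. Thus the spectral radius is at most $1-K^{-2}$, and $M_{ij}\le K^2$. The defining conditions are therefore preserved under limits. By the Kolmogorov–Riesz theorem, $\Theta_K$ is a finite union of compact sets, one for each dimension. By the triangle inequality, it contains the reduced form of each of its members.

Let $d_*$ be the dimension of $\theta_*$, and let $K_0$ be the least index with $\theta_*\in\Theta_{K_0}$. By Theorem 3.3, a network with void probabilities $\pi_\theta$ lies in no $\Theta_K$ with $K<K_0$. Its dimension is at least $d_*$, with equality only if it is a renumbering of $\theta_*$.

We may take $\varepsilon$ smaller than the integral of every nonzero link function of $\theta_*$. Let $\mathcal C$ be the compact set consisting of

- all members of $\Theta_K$ with $K<K_0$;
- the members of $\Theta_{K_0}$ of dimension less than $d_*$;
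- the members of $\Theta_{K_0}$ of dimension $d_*$ at distance at least $\varepsilon$ from every renumbering of $\theta_*$.

By continuity, $\|\pi_{\theta'}-\pi_\theta\|$ is bounded away from zero on $\mathcal C$. By Lemma A.5, with probability tending to one, $\theta_*$ meets the tolerance $T^{-1/3}$ and no member of $\mathcal C$ does. On this event, $\hat\theta_T$ has dimension $d_*$ and lies within $\varepsilon$ of a renumbering of $\theta_*$. It therefore contains all edges of that renumbering. It contains no others because the number of edges was minimized. ∎

*Proof of Theorem 4.3.* Write $\pi_\xi=\pi_{\theta(\xi)}$. By Theorem 3.3 and the first two conditions, $\pi_\xi=\pi_{\xi_0}$ only if $\xi=\xi_0$. We claim that, for some $C<\infty$,
$$
|\xi-\xi_0|\le C\|\pi_\xi-\pi_{\xi_0}\|\qquad\text{for all }\xi\in\Xi.\tag{A.5}
$$
Otherwise there are $\xi_n\ne\xi_0$ with $\|\pi_{\xi_n}-\pi_{\xi_0}\|/|\xi_n-\xi_0|\to0$. Compactness and continuity force $\xi_n\to\xi_0$. By the third condition, along a subsequence,
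$$
\frac{\theta(\xi_n)-\theta(\xi_0)}{|\xi_n-\xi_0|}\longrightarrow(\dot\nu,\dot\phi)\ne0.
$$
By Lemma A.4, the corresponding difference quotients of $Q_\theta$ converge to a measure $\dot Q$ whose density $g$ has the form (3.1). The difference quotients of all void probabilities tend to zero. By (2.2) and Lemma A.1, $g$ therefore cancels on $\{V\}$. As $\theta(\xi_0)$ is reduced, Proposition 3.5 gives $\dot Q=0$.

Every network satisfies $Q_\theta(i_0=j)=\nu_j$, so $\dot\nu=0$. On clusters of size one, $g=-\nu_je^{-m_j}\dot m_j$ with $\dot m_j=\sum_i\int\dot\phi_{ij}$, so $\dot m=0$. On clusters of size two with labels $(j,i)$, we then have $g=\nu_je^{-m_j-m_i}\dot\phi_{ij}(t_1)$, so $\dot\phi=0$. This contradiction proves (A.5).

Finally, the definition of $\hat\xi_T$ and the triangle inequality give $\|\pi_{\hat\xi_T}-\pi_{\xi_0}\|\le2\|\hat\pi_T-\pi_{\xi_0}\|$. The theorem follows from (A.5) and Lemma A.5. ∎
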